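# Constant Risk Levels for Entropic Value-at-Risk in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies for the Entropic Value-at-Risk (EVaR) in discounted Markov Decision Processes (MDPs) come from a dynamic program whose risk level decays over time, and they are generally not stationary. We determine how much is lost when the level is held constant. We measure a policy by its risk premium, the gap between its EVaR and the best expected return. In every MDP, a constant level yields a stationary policy whose largest premium over initial states is at most twice the optimal one. A state-dependent level improves the factor to $1+\gamma$, and improving it further is NP-hard. In ergodic MDPs, the factor is $e/(e-1)\approx1.582$ at every initial state, up to lower-order terms. It falls to $1/(1-\frac12e^{-3/2})\approx1.126$ when the confidence level is fixed and the horizon is long. No stationary policy, even a randomized one, can guarantee smaller constants.

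## 1 INTRODUCTION

Stationary policies are the standard way to deploy the solution of a discounted MDP. They need no clock and are optimal when the objective is the expected return. Risk aversion usually breaks this optimality. For the entropic risk measure (ERM), the optimal decision at time $t$ uses the risk level $\beta\gamma^t$, and the optimal policy becomes stationary only eventually (Jaquette, 1976; Chung and Sobel, 1987).

Hau et al. (2023) build on these time-dependent levels to optimize EVaR, a coherent risk measure that involves a supremum over $\beta$ (Ahmadi-Javid, 2012). Their experiments include an ablation, called *naive level*, that searches over $\beta$ but keeps it constant in time. The ablation solves nested ERM problems, which have stationary optimal policies over an infinite horizon. It comes with no guarantee and trails the exact method on several domains.

In this paper, we ask how much the time-dependent level is worth for EVaR. We show that it is worth only a small constant factor in the risk premium, and we find the exact constants, which Table 1 lists. As $\gamma\to1$, the ablation has the best worst-case guarantee of any method that returns stationary policies.

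Our first contribution, in Section 3, concerns arbitrary MDPs. A constant level loses at most a factor of 2 for all discount factors and confidence levels. The exact factor for stationary policies is $1+\gamma$, which is also the threshold at which approximating the best stationary policy becomes NP-hard.

Our second contribution, in Section 4, concerns ergodic MDPs. We show that the static ERM value is close to an average of nested ERM values over all smaller levels, and we derive the factor $e/(e-1)$ from this. We then show that halving one constant in the algorithm reduces the factor to about 1.126 for a fixed confidence level.

Table 1: Worst-case ratio between stationary and optimal risk premiums. The last two rows hold up to any $\epsilon>0$ in the ratio and an additive term independent of $\gamma$.

| MDPs | Initial state | Confidence level | Ratio | Theorems |
|---|---|---|---|---|
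| All | Worst | Any | $1+\gamma$ | 3.2, 3.3 |
| Ergodic | Each | Any | $e/(e-1)$ | 4.2, 4.3 |
| Ergodic | Each | Fixed | $1/(1-\frac12e^{-3/2})$ | 4.4, 4.5 |

The closest earlier results concern ERM at a given level. Jonnalagadda et al. (2026) bound the gap between the nested and static values of a policy by a horizon-dependent term that vanishes linearly in $\beta$. Thoppe et al. (2026) show that a nested-optimal policy need not be the best stationary policy for the static objective. Bäuerle et al. (2026) study policy stability and eventual stationarity under mixing. For EVaR, Su et al. (2025) obtain stationary optimal policies by replacing discounting with the total-reward criterion. Iancu et al. (2015) approximate static coherent risk measures by nested coherent ones over finite horizons. We know of no earlier horizon-independent approximation factor for stationary policies under discounted EVaR.

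## 2 BACKGROUND

This section fixes the model, defines the risk premium, and recalls the two dynamic programs that we compare.

### 2.1 Markov Decision Processes

An MDP has a finite state set $\mathcal S$, finitely many actions in each state, and a discount factor $\gamma\in(0,1)$. Each state-action pair determines a finitely supported joint distribution of the reward $R$ and the next state $S'$. The difference between the largest and smallest reward is $\Delta_r$. The infinite-horizon return of a policy $\pi$ from state $s$ is $\mathfrak R^\pi(s)=\sum_{t\ge0}\gamma^tR_t$.

Policies may be randomized and history-dependent. The stationary randomized and stationary deterministic policies form the sets $\Pi_{SR}$ and $\Pi_{SD}$, and $d$ always denotes an element of $\Pi_{SD}$. We write $v(s)=\max_\pi\mathbb E[\mathfrak R^\pi(s)]$ for the optimal risk-neutral value. For $u\colon\mathcal S\to\mathbb R$, we let $\|u\|=\max_s|u(s)|$ and $\operatorname{sp}(u)=\max u-\min u$.

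### 2.2 Entropic Risk Measures and the Risk Premium

It is convenient to work with losses. Given a confidence level $\alpha\in(0,1)$, let $c=-\log(1-\alpha)$. The ERM and the EVaR of a bounded loss $X$ are

$$
\mathcal E_\beta[X]=\frac1\beta\log\mathbb E\big[e^{\beta X}\big],\qquad
\mathcal C[X]=\inf_{\beta>0}\Big(\mathcal E_\beta[X]+\frac c\beta\Big).\tag{1}
$$

For rewards, $\mathrm{ERM}_\beta[X]=-\mathcal E_\beta[-X]$ and $\mathrm{EVaR}_\alpha[X]=-\mathcal C[-X]$. The value $\mathcal E_\beta[X]$ is non-decreasing in $\beta$ and is at least $\mathcal E_0[X]=\mathbb E[X]$. It is additive over independent losses and satisfies $\mathcal E_\beta[\theta X]=\theta\,\mathcal E_{\theta\beta}[X]$ for $\theta>0$.

Ratios of EVaR values change when a constant is added to the rewards. We therefore compare policies by their *risk premium*,

$$
\rho^\pi(s)=v(s)-\mathrm{EVaR}_\alpha[\mathfrak R^\pi(s)]\ge0,\qquad \rho^\star(s)=\inf_\pi\rho^\pi(s).\tag{2}
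$$

Minimizing the premium is the same as maximizing EVaR. The premium accounts for both the expected return that a policy gives up and the risk that it retains.

Define the one-step loss $\ell=v(s)-R-\gamma v(S')$. Its mean $m(s,a)$ is non-negative by the Bellman equation for $v$. The total loss telescopes to $L^\pi(s)=\sum_t\gamma^t\ell_t=v(s)-\mathfrak R^\pi(s)$, so $\rho^\pi(s)=\mathcal C[L^\pi(s)]$.

### 2.3 Static and Nested Value Functions

Both dynamic programs use the operators

$$
(T^d_\beta u)(s)=\mathcal E_\beta\big[\ell+\gamma u(S')\mid s,d(s)\big],\qquad T_\beta u=\min_d T^d_\beta u .\tag{3}
$$

The *static* values are $V_\beta(s)=\inf_\pi\mathcal E_\beta[L^\pi(s)]$ and $V^d_\beta(s)=\mathcal E_\beta[L^d(s)]$. They satisfy

$$
V_\beta=T_\beta V_{\gamma\beta},\qquad V^d_\beta=T^d_\beta V^d_{\gamma\beta},\qquad \rho^\star=\inf_{\beta>0}\big(V_\beta+c/\beta\big).\tag{4}
$$

The first two equations are the ERM Bellman equations (Chung and Sobel, 1987; Hau et al., 2023, Theorems 3.2 and 3.3). Their proof by backward induction allows random rewards. It extends to the infinite horizon because truncation at time $t$ changes returns by $O(\gamma^t)$. The third equation exchanges two infima.

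Each operator $T$ in (3) is monotone in $u$ and in $\beta$, and $T(u+x)=Tu+\gamma x$ for constants $x$. It is therefore a contraction. The *nested* values (Hansen and Sargent, 1995) are the fixed points

$$
N_\beta=T_\beta N_\beta,\qquad N^d_\beta=T^d_\beta N^d_\beta .\tag{5}
$$

A policy that is greedy for $N_\beta$ attains $N_\beta=\min_dN^d_\beta$ in all states. We often use the standard comparison principle. If $Tu\le u+x$, then the fixed point of $T$ is at most $u+x/(1-\gamma)$. If $Tu\ge u$, then it is at least $u$.

All four value functions are non-decreasing in $\beta$ and lie in $[0,\Delta_r/(1-\gamma)]$. Since $V^d_\beta=T^d_\beta V^d_{\gamma\beta}\le T^d_\beta V^d_\beta$, we recover the known fact that the nested value is conservative:

$$
V^d_\beta\le N^d_\beta,\qquad\text{and hence}\qquad \rho^d\le N^d_\beta+c/\beta .\tag{6}
$$

## 3 CONSTANT RISK LEVELS IN GENERAL MDPs

In this section, we describe the constant-level algorithm and analyze it with no assumptions on the transitions. The proofs are in Appendix A.

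Hau et al. (2023) reduce EVaR to ERM, so one might expect time dependence to matter equally for both. The following example shows that it does not.

**Example 1.** An MDP has one state and two actions. The safe action costs 1. The risky action costs $n$ with probability $e^{-bn}/n$ and nothing otherwise. As $n\to\infty$, the ERM of the risky cost tends to 0 at levels up to $b$ and to infinity above $b$.

For ERM at level $b/\gamma$, playing safe once and risky afterwards costs 1 in the limit. Both policies in $\Pi_{SD}$ cost at least $1/(1-\gamma)$. For EVaR, playing safe $k$ times and risky afterwards has the limiting premium
$$
(1-\gamma^k)\cdot\frac1{1-\gamma}+\gamma^k\cdot\frac cb .
$$
This is a convex combination of the premiums of the two stationary policies, so switching gains nothing. The reason is that EVaR evaluates each policy at the level that suits it.

### 3.1 Performance Guarantees

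Algorithm 1 chooses the level by minimizing the bound in (6), with a penalty $\hat c$ in place of $c$. With $\mathcal S_0=\{s_0\}$ and $\hat c=c$, it is the infinite-horizon form of the naive-level ablation.

> **Algorithm 1:** Constant-level EVaR planning
>
> **Input:** initial states $\mathcal S_0\subseteq\mathcal S$, penalty $\hat c>0$, tolerance $\delta>0$
>
> 1. Let $K=1+\lfloor\Delta_r/((1-\gamma)\delta)\rfloor$ and $\beta_k=\hat c/(k\delta)$ for $k=1,\dots,K$.
> 2. Compute each $N_{\beta_k}$ from (5).
> 3. Let $\hat\beta$ minimize $\max_{s\in\mathcal S_0}N_\beta(s)+\hat c/\beta$ over $\beta_1,\dots,\beta_K$.
>
> **Return** a policy $\hat d\in\Pi_{SD}$ that is greedy for $N_{\hat\beta}$.

The output satisfies

$$
\max_{s\in\mathcal S_0}N^{\hat d}_{\hat\beta}(s)+\frac{\hat c}{\hat\beta}\le J+\delta,\qquad
J=\inf_{\beta>0}\Big(\max_{s\in\mathcal S_0}N_\beta(s)+\frac{\hat c}\beta\Big).\tag{7}
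$$

Indeed, rounding $\hat c/\beta\le K\delta$ up to the grid adds at most $\delta$ and does not increase $N_\beta$. When $\hat c/\beta>K\delta$, the level $\beta_1$ is worse than $\beta$ by at most $\delta$.

Our proofs use only (7). A finer grid and approximate value iteration therefore suffice, and the running time is polynomial in the size of the MDP, $1/(1-\gamma)$, and $\Delta_r/\delta$.

**Theorem 3.1 (Constant Level).** *In every MDP, $N_\beta\le\rho^\star$ whenever $\beta\|\rho^\star\|<c$. Consequently, Algorithm 1 with $\mathcal S_0=\mathcal S$ and $\hat c=c$ returns a policy with*
$$
\|\rho^{\hat d}\|\le2\|\rho^\star\|+\delta .
$$

The proof rests on a cancellation. After one step, the level shrinks by $\gamma$, so the penalty $c/\beta$ grows by $1/\gamma$, and discounting removes this growth exactly. As a result, the optimal premium satisfies a nested Bellman inequality.

The factor improves when the level may depend on the state, though still not on time. The next policy takes the first action of a plan made for the current state, like the naive planner of Strotz (1955).

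**Theorem 3.2 (State-dependent Level).** *For each state $s$, let $d(s)$ be the first action of a deterministic policy $\pi^s$ with $\rho^{\pi^s}(s)<\rho^\star(s)+\delta$. Then, for all $s$,*
$$
\rho^d(s)\le\rho^\star(s)+\gamma\|\rho^\star\|+\frac{2\delta}{1-\gamma}.
$$
*In particular, some $d\in\Pi_{SD}$ satisfies $\|\rho^d\|\le(1+\gamma)\|\rho^\star\|$.*

For fixed $\alpha$ and $\gamma$, the policies $\pi^s$ can be computed in time polynomial in the size of the MDP and $\Delta_r/\delta$ (Hau et al., 2023, Theorem 4.3).

### 3.2 Lower Bounds

The factor $1+\gamma$ is a limit both on what stationary policies can achieve and on what can be computed efficiently.

**Theorem 3.3.** *Fix $\alpha,\gamma,\epsilon\in(0,1)$.*

*(i) For every $x\in(0,1]$, there is an MDP with $\|\rho^\star\|\le1+\epsilon$ and a state $s_0$ such that $\rho^\star(s_0)\le x+\epsilon$, while $\rho^\pi(s_0)\ge x+\gamma-\epsilon$ for all $\pi\in\Pi_{SR}$.*

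*(ii) It is NP-hard to distinguish MDPs in which some $d\in\Pi_{SD}$ has $\|\rho^d\|\le1+\epsilon$ from those in which every $\pi\in\Pi_{SR}$ has $\|\rho^\pi\|\ge1+\gamma-\epsilon$. This holds with rewards and probabilities from a fixed finite set of rationals.*

With $x=1$, part (i) shows that $1+\gamma$ is sharp even when the stationary policy is tailored to the initial state. The constant 2 in Theorem 3.1 is thus the best one that holds for all $\gamma$. With small $x$, part (i) shows that no multiple of $\rho^\star(s_0)$ alone bounds the stationary premium at $s_0$. A guarantee of that form needs an assumption on the transitions.

## 4 CONSTANT RISK LEVELS IN ERGODIC MDPs

We now derive smaller factors that hold at each initial state separately. The proofs are in Appendix B.

We assume throughout this section that every $d\in\Pi_{SD}$ induces an irreducible chain. Let $\tau$ be the largest expected time to reach one state from another under such a policy, with $\tau=0$ when there is one state. We abbreviate $B=2\tau\Delta_r$.

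Our main tool expresses the static value through nested values.

**Theorem 4.1 (Averaging).** *For all $\beta>0$, $\epsilon>0$, and $s\in\mathcal S$,*
$$
\int_0^1N_{x\beta/(1+\epsilon)}(s)\,dx-\frac B\epsilon\ \le\ V_\beta(s)\ \le\ \int_0^1N_{x\beta(1+\epsilon)/\gamma}(s)\,dx+\frac B\epsilon .
$$
*The same bounds relate $V^d$ and $N^d$ for each $d\in\Pi_{SD}$.*

Averaging over levels is known in the limit $\gamma\to1$ with $\beta$ fixed. Cavazos-Cadena and Cruz-Suárez (2017) show that the normalized discounted ERM of a Markov chain tends to a mean of risk-sensitive average costs. Cavazos-Cadena and Hernández-Hernández (2018) study the vanishing-discount limit for controlled chains. We need an error that is uniform in both $\beta$ and $\gamma$, because EVaR optimizes over $\beta$.

### 4.1 Arbitrary Confidence Levels

The following theorem gives a guarantee for the naive-level ablation itself.

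**Theorem 4.2.** *Algorithm 1 with $\mathcal S_0=\{s_0\}$ and $\hat c=c$ returns a policy with*
$$
\rho^{\hat d}(s_0)\le\frac e{e-1}\Big(\sqrt{\rho^\star(s_0)}+\sqrt{2\tau\Delta_r}\Big)^2+\delta .
$$

Neither the factor nor the term $2\tau\Delta_r$ depends on $\alpha$ or $\gamma$. The definition of $J$ forces $N_\beta(s_0)\ge J-c/\beta$ at every level, and averaging this curve loses at most $J/e$. The same one-dimensional calculation gives the minimax regret $1/e$ in monopoly pricing (Bergemann and Schlag, 2008). The next result shows that an MDP can realize the curve.

**Theorem 4.3.** *For all $\alpha,\gamma,\epsilon\in(0,1)$, there is a one-state MDP with*
$$
\rho^\star\le1-\frac1e+(1-\gamma)+\epsilon,\qquad \rho^\pi\ge1-\epsilon\quad\text{for all }\pi\in\Pi_{SR}.
$$
*When $c=1/(1-\gamma)$, it also satisfies $\Delta_r\le C_\epsilon(1-\gamma)$, where $C_\epsilon$ depends only on $\epsilon$.*

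By the last statement, the factor $e/(e-1)$ cannot be reduced by allowing an additive multiple of $\Delta_r$, unless the multiple depends on $\alpha$ or $\gamma$.

### 4.2 Fixed Confidence Levels

In many applications, $\alpha$ is a moderate constant and the horizon is long. The premium then typically grows like $(1-\gamma)^{-1/2}$, so an additive term that depends on $\alpha$ is of lower order.

In this regime, risk is governed by variance. The nested value weights the variance at time $t$ by $\gamma^t$, whereas the static value weights it by $\gamma^{2t}$. The nested value thus counts the variance about twice. Halving the penalty corrects this, and amounts to running the ablation at confidence level $1-\sqrt{1-\alpha}$. Let
$$
\kappa=\frac1{1-\frac12e^{-3/2}}\approx1.1256 .
$$

**Theorem 4.4.** *There is an absolute constant $C$ such that the policy returned by Algorithm 1 with $\mathcal S_0=\{s_0\}$ and $\hat c=c/2$ satisfies, for every $\epsilon\in(0,1]$,*
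$$
\rho^{\hat d}(s_0)\le(\kappa+\epsilon)\,\rho^\star(s_0)+\frac{C(1+c)(1+\tau)^2\Delta_r}{\epsilon^2}+3\delta .
$$

**Theorem 4.5.** *For every $\alpha\in(0,1)$, there are one-state MDPs indexed by $\gamma$ such that, as $\gamma\to1$,*
$$
\Delta_r\to0,\qquad \rho^\star\le1/\kappa+o(1),\qquad \inf_{\pi\in\Pi_{SR}}\rho^\pi\ge1-o(1).
$$

Thus, when the premium is large compared with the additive term, time-dependent levels can remove at most a fraction $\frac12e^{-3/2}\approx11.2\%$ of it, and this fraction is attained in the limit.

## 5 NUMERICAL ILLUSTRATION

We ran no new experiments, but published results can be restated in terms of premiums. Table 2 uses Tables 2 and 6 of Hau et al. (2023), where $\alpha=0.9$.

Table 2: Premium of the naive-level policy relative to the smallest reported premium.

| | MR | GR | INV1 | INV2 | RS |
|---|---|---|---|---|---|
| Mean return, risk-neutral policy | −0.98 | 17.10 | 128 | 219 | 871 |
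| Best reported EVaR | −6.53 | 5.37 | 67.4 | 189 | 303 |
| Naive-level EVaR | −10.00 | 4.17 | 64.6 | 188 | 217 |
| Ratio of premiums | 1.63 | 1.10 | 1.05 | 1.03 | 1.15 |

The ratios have the size that our results suggest. They do not test the bounds, however. They are finite-horizon simulation estimates from one initial state, the horizons are short, and not all of the domains are ergodic.

## 6 CONCLUSION

We showed that time-dependent risk levels improve the EVaR premium by at most a constant factor, and we determined this factor in three settings. The guarantees are attained by stationary deterministic policies, and the lower bounds cover all stationary randomized ones. It remains open whether, in ergodic MDPs, the best stationary policy can be efficiently approximated to a factor below $e/(e-1)$ uniformly in the confidence level.

## A PROOFS OF SECTION 3

*Proof of Theorem 3.1.* For every $b>0$, (4) gives $\rho^\star\le V_{\gamma b}+c/(\gamma b)$. Applying $T_b$ yields
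$$
T_b\rho^\star\le T_bV_{\gamma b}+c/b=V_b+c/b .
$$
Suppose that $\beta\|\rho^\star\|<c$. Each $b<\beta$ has $V_b+c/b\ge c/\beta>\|\rho^\star\|$, so the infimum in (4) can be restricted to $b\ge\beta$. For these levels, $T_\beta\rho^\star\le T_b\rho^\star\le V_b+c/b$. Hence $T_\beta\rho^\star\le\rho^\star$, and the comparison principle gives $N_\beta\le\rho^\star$.

Letting $c/\beta$ decrease to $\|\rho^\star\|$ shows that $J\le2\|\rho^\star\|$. The claim follows from (6) and (7). □

*Proof of Theorem 3.2.* For each $s$, choose $b_s$ such that $\mathcal E_{b_s}[L^{\pi^s}(s)]+z_s\le\rho^\star(s)+\delta$, where $z_s=c/b_s$. Condition on the first transition and bound the continuation from below by its optimal value. This gives

$$
(T^d_{b_s}V_{\gamma b_s})(s)+z_s\le\rho^\star(s)+\delta .\tag{8}
$$

Let $\Lambda=\|\rho^\star\|+\delta$ and $\beta=c/\Lambda$. The first term of (8) is non-negative, so $z_s\le\Lambda$ and $b_s\ge\beta$.

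By (4) and $V\ge0$, we have $\rho^\star\le V_{\gamma b_s}+\min\{z_s/\gamma,\Lambda\}$. Together with (8), this yields

$$
(T^d_{b_s}\rho^\star)(s)\le\rho^\star(s)+\delta-z_s+\min\{z_s,\gamma\Lambda\}.\tag{9}
$$

In particular, $T^d_\beta\rho^\star\le\rho^\star+\delta$, and so $V^d_\beta\le N^d_\beta\le\rho^\star+\delta/(1-\gamma)$.

Now fix $s$ and let $b=c/\max\{z_s,\gamma\Lambda\}$. Then $b\le b_s$ and $\gamma b\le\beta$. Therefore
$$
V^d_b(s)=(T^d_bV^d_{\gamma b})(s)\le(T^d_{b_s}\rho^\star)(s)+\frac{\gamma\delta}{1-\gamma}.
$$
Add $c/b$ and apply (9). The minimum and the maximum sum to $z_s+\gamma\Lambda$, so
$$
\rho^d(s)\le\rho^\star(s)+\gamma\Lambda+\frac\delta{1-\gamma}.
$$
This implies the first claim. The second follows by letting $\delta\to0$, since $\Pi_{SD}$ is finite. □

The lower bounds use rare large costs. Given $n\ge1$ and $z>0$, the *hazard* $H_z$ equals $n/c$ with probability $p_z$ and 0 otherwise. Here $p_z$ is any rational number with
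$$
\frac{e^{-n/z}}{2n}\le p_z\le\frac{e^{-n/z}}n .
$$
Each use of a hazard is an independent draw.

**Lemma A.1.** *Let $\theta>0$, $q\in(0,1]$, and $\eta\in(0,1)$. Let $X\ge0$ be bounded with $\mathbb P[X\ge\theta n/c]\ge qp_z$.*

*(a) If $\beta\le c/z$, then $\mathcal E_\beta[H_z]\le z/(cn)$.*

*(b) If $c/\beta\le(1-\eta)\theta z$, then $\mathcal E_\beta[X]\ge\frac\theta c\big(\eta n-z\log(2n/q)\big)$.*

*(c) If $\mathbb E[X]\ge\mu$, then $\mathcal C[X]\ge\mu+\theta z-o(1)$ as $n\to\infty$. The error is uniform in $X$ for fixed $c,\mu,\theta,z,q$.*

*Proof.* Part (a) follows from $\mathbb E[e^{cH_z/z}]\le1+1/n$ and monotonicity in $\beta$. For (b), use
$$
\mathcal E_\beta[X]\ge\frac{\theta n}c+\frac{\log(qp_z)}\beta\ge\frac{\theta n}c-\frac{(1-\eta)\theta z}c\Big(\frac nz+\log\frac{2n}q\Big).
$$
For (c), fix $\eta$. The bound in (b) tends to infinity. At all remaining levels, $\mathcal E_\beta[X]+c/\beta\ge\mu+(1-\eta)\theta z$. Since $\eta$ is arbitrary, the claim follows. □

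*Proof of Theorem 3.3.* We specify the MDPs by costs, which are negated rewards. To *stop* means to move to an absorbing state with zero cost. In both constructions, some policy pays only a single hazard from every state. Hence $-2/(cn)\le v\le0$, and a policy with total discounted cost $X$ has a premium between $\mathcal C[X]-o(1)$ and $\mathcal C[X]$. Set $\eta=\epsilon/8$. We choose $n$ last.

**Part (i).** Choose $k\ge2$ with $\gamma^k\le\epsilon/2$. A state $s_*$ has two actions, both of which stop: *safe* costs $4\gamma^{-k}$, and *risky* costs $H_1$. The state $s_0$ also has two actions:

- *Quit* costs $H_2$ and stops.
- *Go* costs $x$. With probability $q$, it reaches $s_*$ at time 1. Otherwise, it enters a deterministic zero-cost path that reaches $s_*$ at time $k$.

From any state other than $s_0$, playing risky has premium at most $1+o(1)$, by Lemma A.1(a) with $\beta=c$. From $s_0$, consider the policy that goes, plays safe at time 1, and plays risky at time $k$. The level $\beta=c\gamma^{-k}$ bounds its premium by
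$$
x+\gamma^k+\frac1\beta\Big(q\,e^{4\beta\gamma^{1-k}}+\frac1n\Big).
$$
This is at most $x+\epsilon$ for a small fixed $q>0$ and all large $n$.

Now let $\pi\in\Pi_{SR}$, and let $X$ be its total cost from $s_0$. If $\pi$ quits with probability at least $\eta$, then Lemma A.1(c) gives $\mathcal C[X]\ge2-o(1)$. Otherwise, there are two cases.

- If $\pi$ plays risky with probability at least $1/2$, then Lemma A.1(c) with $\theta=\gamma$ and $z=1$ gives $\mathcal C[X]\ge(1-\eta)x+\gamma-o(1)$.
- If not, then $\mathcal C[X]\ge\mathbb E[X]\ge(1-\eta)(x+2)\ge x+1$.

For large $n$, the premium is at least $x+\gamma-\epsilon$ in every case.

**Part (ii).** We reduce from 3-SAT. As in Littman (1994), the lack of memory forces one truth value per variable. Each variable has a state with two actions that stop: *true* costs $H_1$, and *false* costs 1. Each clause has a state with the following actions:

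- For each positive literal, an action costs $H_1$ and moves to the state of its variable.
- For each negative literal, an action costs 1. It moves to the state of its variable with probability $q$ and stops otherwise.
- *Quit* costs $H_2$ and stops.

Suppose that the formula is satisfiable. Follow a satisfying assignment and choose a true literal in each clause. The total cost from any state is then one of
$$
0,\qquad 1,\qquad H_1,\qquad H_1+\gamma H_1',\qquad 1+\gamma\,\mathrm{Bernoulli}(q).
$$
The first two have $\mathcal C\le1$. The next two have $\mathcal C\le1+o(1)$, using $\beta=c$. The last has $\mathcal C\le1+\epsilon/2+qe^\beta/\beta$, using $\beta=2c/\epsilon$. All are at most $1+\epsilon$ for a small rational $q$ and large $n$.

Suppose that the formula is unsatisfiable, and let $\pi\in\Pi_{SR}$. Call a variable true if $\pi$ plays *true* there with probability at least $\eta$. Some clause has only false literals. Let $X$ be the total cost from its state, and apply Lemma A.1(c) in the first of the following cases that holds.

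1. Quit has probability at least $\eta$. Then $\mathcal C[X]\ge2-o(1)$.
2. Some positive literal has probability at least $\eta$. Every literal action of this clause has expected total cost at least $(1-\eta)\gamma$, so $\mathbb E[X]\ge(1-\eta)^2\gamma$. The hazard at time 0 gives $\mathcal C[X]\ge(1-\eta)^2\gamma+1-o(1)$.
3. The negative literals have total probability at least $1-4\eta$. Then $\mathbb E[X]\ge1-4\eta$, and $H_1$ is drawn at time 1 with probability at least $(1-4\eta)q\eta$. Hence $\mathcal C[X]\ge1-4\eta+\gamma-o(1)$.

The errors do not depend on the formula or on $\pi$. We can therefore fix a large $n$, with $n/c$ an integer, that depends only on $\alpha,\gamma,\epsilon$. The premium is then at least $1+\gamma-\epsilon$ in every case. □

## B PROOFS OF SECTION 4

We begin with a span bound that holds uniformly in the level and the discount factor.

**Lemma B.1.** *Fix $d\in\Pi_{SD}$, $\beta\ge0$, and any rewards $R\in[r,r+\Delta]$. If $w(s)=\mathrm{ERM}_\beta[R+\gamma w(S')\mid s,d(s)]$ for all $s$, then $\operatorname{sp}(w)\le\tau\Delta$. Consequently, $\operatorname{sp}(v)\le\tau\Delta_r$, and $\operatorname{sp}(N^d_\beta-N^{d'}_{\beta'})\le B$ for all $d,d',\beta,\beta'$.*

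*Proof.* Let $s^-$ minimize $w$, and put $\bar w=w-w(s^-)\ge0$. The equation at $s^-$ gives $(1-\gamma)w(s^-)\ge r$. Since ERM is at most the mean,
$$
\bar w(s)\le r+\Delta-(1-\gamma)w(s^-)+\gamma\,\mathbb E[\bar w(S')]\le\Delta+\mathbb E[\bar w(S')].
$$
Thus $\bar w(S_t)+t\Delta$ is a submartingale. Stopping it on reaching $s^-$ gives $\bar w(s)\le\tau\Delta$.

The consequences follow because $v-N^d_\beta$ solves the equation with the rewards of the MDP, and $v$ solves it with $\beta=0$ and a risk-neutral optimal $d$. □

*Proof of Theorem 4.1.* Let $k\ge1$ be the least integer such that $\theta=\gamma^k\le1/(1+\epsilon)$. Then $\gamma^{k-1}>1/(1+\epsilon)$ and $\theta/(1-\theta)\le1/\epsilon$. Divide time into blocks of length $k$. The levels in block $j\ge0$ run from $\beta_j=\beta\theta^j$ down to $b_j=\gamma^{k-1}\beta_j$. By (4) and monotonicity in the level,

$$
(T_{b_j})^kV_{\beta_{j+1}}\le V_{\beta_j}\le(T_{\beta_j})^kV_{\beta_{j+1}}.\tag{10}
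$$

For the lower bound, let $u_j=N_{b_j}$ and $e_j=\min(V_{\beta_j}-u_j)$. Fix $s$. Lemma B.1 gives
$$
V_{\beta_{j+1}}\ge u_{j+1}+e_{j+1}\ge u_j+\big(u_{j+1}(s)-u_j(s)-B+e_{j+1}\big).
$$
The term in parentheses is a constant, and $u_j$ is fixed by $T_{b_j}$. So (10) implies
$$
e_j\ge\theta\big(u_{j+1}(s)-u_j(s)-B+e_{j+1}\big).
$$
The sequence $e_j$ is bounded. Iterating and summing by parts yields
$$
V_\beta(s)\ge u_0(s)+e_0\ge\sum_{j\ge0}(\theta^j-\theta^{j+1})\,u_j(s)-\frac{B\theta}{1-\theta}.
$$
For $x\in(\theta^{j+1},\theta^j]$, we have $x\beta/(1+\epsilon)\le b_j$. The sum is therefore at least the integral in the statement.

For the upper bound, take $u_j=N_{\beta_j}$ and $e_j=\max(V_{\beta_j}-u_j)$, and use the right side of (10). The same steps hold with reversed inequalities and $+B$ in place of $-B$. To finish, note that $\beta_j\le x\beta/\theta\le x\beta(1+\epsilon)/\gamma$ on the same interval.

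The proof for a fixed policy uses $T^d$ in place of $T$. □

The two constants come from the following calculation.

**Lemma B.2.** *For $I\ge0$ and $z>0$,*
$$
z+\int_0^1\Big(I-\frac zx\Big)_+dx\ge\Big(1-\frac1e\Big)I,\qquad
z+\int_0^1\min_{0\le y\le I}\Big(I-y+\frac{xy^2}{2z}\Big)dx\ge\frac I\kappa .
$$
*Equality holds at $z=I/e$ and at $z=e^{-3/2}I$, respectively.*

*Proof.* Both inequalities are immediate when $z\ge I$. Let $z=aI$ with $a\in(0,1)$. The first left side equals $I(1+a\log a)$, which is smallest at $a=1/e$.

In the second, the minimizer is $y=\min\{I,z/x\}$. The integrand is $xI/(2a)$ for $x\le a$ and $I-aI/(2x)$ for $x\ge a$. The left side thus equals $I(1+\frac a4+\frac a2\log a)$, which is smallest at $a=e^{-3/2}$. □

*Proof of Theorem 4.2.* Evaluate all functions at $s_0$. The definition of $J$ and $N_b\ge0$ give $N_b\ge(J-c/b)_+$ for every $b>0$. Given $\beta$ and $\epsilon$, set $z=(1+\epsilon)c/\beta$. Theorem 4.1 and Lemma B.2 yield
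$$
(1+\epsilon)\Big(V_\beta+\frac c\beta+\frac B\epsilon\Big)\ge z+\int_0^1\Big(J-\frac zx\Big)_+dx\ge\Big(1-\frac1e\Big)J .
$$
The infimum of the left side over $\beta$ and $\epsilon$ is $(\sqrt{\rho^\star}+\sqrt B)^2$. Finally, $\rho^{\hat d}\le J+\delta$ by (6) and (7). □

*Proof of Theorem 4.3.* Let $k=\lceil3/\epsilon\rceil$, $\eta=\epsilon/4$, and $\lambda=c(1-\gamma)$. The actions are $z\in\{1/k,2/k,\dots,1\}$, and action $z$ costs $(1-\gamma)(1-z)+H_z$. The action $z=1$ shows that $-1/(\lambda n)\le v\le0$.

At time $t$, play the largest action $z_t\le\gamma^{-t}/e$, and evaluate this policy at $\beta=ec$. Then $\beta\gamma^t\le c/z_t$. Independence and Lemma A.1(a) give
$$
\rho^\star\le\frac1e+(1-\gamma)\sum_{t\ge0}\gamma^t\Big(1-\frac1{e\gamma^t}\Big)_++\frac1k+\frac1{\lambda n}.
$$
The second term is a Riemann sum, with mesh $1-\gamma$, of a monotone function with values in $[0,1]$. By the equality case of Lemma B.2, the first two terms total at most $1-1/e+(1-\gamma)$.

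A policy $\pi\in\Pi_{SR}$ produces independent copies of a one-step cost $X$. The ERM of its total cost is $\sum_t\gamma^t\mathcal E_{\beta\gamma^t}[X]$. Let $z$ be the largest action with probability at least $\eta/k$. Larger actions have total probability at most $\eta$, so this ERM is at least $(1-\eta)(1-z)$.

If $c/\beta\ge(1-\eta)^2z$, then adding $c/\beta$ gives at least $(1-\eta)^2$. Otherwise, Lemma A.1(b) applies to $X$ at every level $\beta\gamma^t$ with $\gamma^t\ge1-\eta$. These values of $\gamma^t$ sum to at least $\eta/(1-\gamma)$. For large $n$, the ERM is then at least
$$
\frac\eta\lambda\Big(\eta n-\log\frac{2nk}\eta\Big)\ge1 .
$$
Hence $\rho^\pi\ge(1-\eta)^2-1/(\lambda n)$.

Both claimed bounds hold for an $n$ that depends only on $\epsilon$ and $\lambda$. The last claim follows from $\Delta_r\le(1-\gamma)(1+n/\lambda)$ with $\lambda=1$. □

The remaining proofs compare ERM with variance.

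**Lemma B.3.** *If $Y$ takes values in an interval of length $W$, then $\mathcal E_\beta[Y]=\mathbb E[Y]+\frac\beta2\,\xi\operatorname{Var}[Y]$ for some $\xi\in[e^{-\beta W},e^{\beta W}]$.*

*Proof.* The second derivative of $b\mapsto\log\mathbb E[e^{bY}]$ is the variance of $Y$ under a measure whose density lies in $[e^{-bW},e^{bW}]$. A variance is a minimum of mean squared deviations, so it changes by a factor in the same interval. Taylor's theorem completes the proof. □

Let $\sigma^2(s,a)$ be the variance of $\ell$. For a policy $d$, define the functions of the initial state
$$
M^d=\mathbb E\sum_t\gamma^tm(S_t,A_t),\qquad Q^d=\mathbb E\sum_t\gamma^t\sigma^2(S_t,A_t),\qquad F^d_\beta=M^d+\frac\beta2Q^d .
$$
The next lemma shows that the nested value is close to $F^d_\beta$ in relative terms, over a range of levels that does not depend on $\gamma$. Its proof adapts the total-variance argument familiar from sample complexity analysis (Azar et al., 2013). We assume $\Delta_r>0$, since all premiums vanish otherwise.

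**Lemma B.4.** *Let $\epsilon\in(0,1/8]$ and $\beta_0=\epsilon^2/(32(1+\tau)^2\Delta_r)$. For all $d\in\Pi_{SD}$ and $0<\beta\le\beta_0$,*
$$
(1-4\epsilon)F^d_\beta\le N^d_\beta\le(1+4\epsilon)F^d_\beta .
$$

*Proof.* Let $D=(1+\tau)\Delta_r$ and $G=2(1+\tau)D$, so that $\beta_0=\epsilon^2/(16G)$. Since $\operatorname{sp}(v)\le\tau\Delta_r$, we have $0\le m\le D$, and given $(s,a)$ the loss $\ell$ lies in an interval of length $D$.

Let $P$ be the transition matrix of $d$. Put $f=m+\beta\sigma^2/2\in[0,2D]$, evaluated at the actions of $d$. The function $u=F^d_\beta\ge0$ solves $u=f+\gamma Pu$. By Lemma B.1, $\bar u=u-\min u$ takes values in $[0,G]$.

We first bound $\nu(s)=\operatorname{Var}[\gamma u(S')\mid s]$. Since $\min u\ge0$, we have $\gamma P\bar u\ge\bar u-f$. Convexity of the square then gives
$$
(\gamma P\bar u)^2\ge\bar u^2+2\bar u\,(\gamma P\bar u-\bar u)\ge\bar u^2-2Gf .
$$
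Therefore

$$
\nu=\gamma^2P(\bar u^2)-(\gamma P\bar u)^2\le\gamma P(\bar u^2)-\bar u^2+2Gf .\tag{11}
$$

Let $\lambda=8\beta/\epsilon$, so that $2G\lambda\le\epsilon$, and define
$$
g_\pm=(1\pm4\epsilon)u\mp\lambda\bar u^2 .
$$
Each $g_\pm$ is a 2-Lipschitz function of $\bar u$. Hence $\operatorname{Var}[\gamma g_\pm(S')]\le4\nu$, and $Y=\ell+\gamma g_\pm(S')$ lies in an interval of length $D+2G\le3G$. The Cauchy–Schwarz inequality gives
$$
\big|\operatorname{Var}[Y]-\sigma^2\big|\le4\sigma\sqrt\nu+4\nu\le\epsilon\sigma^2+4(1+1/\epsilon)\nu .
$$
Since $3\beta G\le\epsilon/2$, Lemma B.3 applies to $Y$ with $|\xi-1|\le\epsilon$. It follows that $|\xi\operatorname{Var}[Y]-\sigma^2|\le3\epsilon\sigma^2+16\nu/\epsilon$. Multiplying by $\beta/2$ yields

$$
\big|T^d_\beta g_\pm-f-\gamma Pg_\pm\big|\le3\epsilon f+\lambda\nu .\tag{12}
$$

On the other hand, $u=f+\gamma Pu$ and (11) give
$$
\pm(f+\gamma Pg_\pm-g_\pm)=-4\epsilon f-\lambda\big(\gamma P(\bar u^2)-\bar u^2\big)\le-3\epsilon f-\lambda\nu .
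$$
Together with (12), this shows that $T^d_\beta g_+\le g_+$ and $T^d_\beta g_-\ge g_-$. By the comparison principle,
$$
(1-4\epsilon)u\le g_-\le N^d_\beta\le g_+\le(1+4\epsilon)u .\qquad\square
$$

*Proof of Theorem 4.4.* Evaluate all functions at $s_0$. Take $\epsilon\le1/8$ and $\beta_0$ as in Lemma B.4, and set
$$
\omega=\frac{1+4\epsilon}{1-4\epsilon}\le3,\qquad \Gamma=\frac c{\beta_0}+\frac B\epsilon\le\frac{32(1+c)(1+\tau)^2\Delta_r}{\epsilon^2}.
$$
If $\gamma\le1/(1+\epsilon)$, every premium is at most $\Delta_r/(1-\gamma)\le2\Delta_r/\epsilon$, which the additive term covers. So assume that $1/\gamma<1+\epsilon$. Recall that $J$ in (7) now uses $\hat c=c/2$.

*Step 1: bounding $\rho^{\hat d}$ by $J$.* Let $b=\min\{\hat\beta,\beta_0/2\}$. By (7) and monotonicity in the level,
$$
N^{\hat d}_b+\frac c{2b}\le J+\delta+\frac c{\beta_0}.
$$
Apply Theorem 4.1 at $\beta=2b/(1+\epsilon)^2$, and then apply Lemma B.4 twice. Because $F^{\hat d}$ is affine in the level,
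$$
V^{\hat d}_\beta-\frac B\epsilon\le\int_0^1N^{\hat d}_{2bx}\,dx\le(1+4\epsilon)F^{\hat d}_b\le\omega N^{\hat d}_b .
$$
Also, $c/\beta\le\omega c/(2b)$. Hence

$$
\rho^{\hat d}\le\omega(J+\delta+\Gamma).\tag{13}
$$

*Step 2: bounding $J$ by a mean-deviation objective.* Let $I=\min_d\big(M^d+\sqrt{cQ^d}\big)$. For any $d$ and $b>0$, use the level $\min\{b,\beta_0\}$ in the definition of $J$. Lemma B.4 gives
$$
J\le(1+4\epsilon)\Big(F^d_b+\frac c{2b}\Big)+\frac c{\beta_0}.
$$
Taking the infimum over $b$ and $d$ yields

$$
J\le(1+4\epsilon)I+\Gamma .\tag{14}
$$

*Step 3: bounding $I$ by $\rho^\star$.* For any $d$, the number $y=\min\{I,\sqrt{cQ^d}\}$ satisfies $M^d\ge I-y$ and $Q^d\ge y^2/c$. Lemma B.4 therefore gives, for $b\le\beta_0$,
$$
N_b=\min_dN^d_b\ge(1-4\epsilon)\min_{0\le y\le I}\Big(I-y+\frac{by^2}{2c}\Big).
$$
For $\beta\le\beta_0$, put $z=(1+\epsilon)c/\beta$, and note that $c/\beta\ge(1-4\epsilon)z$. Theorem 4.1 and the second inequality of Lemma B.2 give
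$$
V_\beta+\frac c\beta+\frac B\epsilon\ge(1-4\epsilon)\frac I\kappa .
$$
For $\beta>\beta_0$, we have $V_\beta+c/\beta\ge V_{\beta_0}$, which loses at most a further $c/\beta_0$. Thus

$$
(1-4\epsilon)I\le\kappa(\rho^\star+\Gamma).\tag{15}
$$

Combining (13), (14), and (15) gives
$$
\rho^{\hat d}\le\omega^2\kappa\,\rho^\star+(9\kappa+6)\Gamma+3\delta .
$$
Since $\omega^2\le1+64\epsilon$ and $64\kappa<80$, replacing $\epsilon$ by $\epsilon/80$ proves the theorem. □

*Proof of Theorem 4.5.* Let $k=\lceil1/(1-\gamma)\rceil$. The actions are $y\in\{0,1/k,\dots,1\}$, and action $y$ costs
$$
(1-\gamma)(1-y)\pm y\sqrt{(1-\gamma)/c},
$$
with the two signs equally likely. Then $v=0$, and $\Delta_r\to0$ as $\gamma\to1$.

Let $a=e^{-3/2}$. At time $t$, play the action $y_t$ obtained by rounding $\min\{1,a\gamma^{-t}\}$ down to the grid. Evaluate this policy at $\beta=c/a$. Independence and $\log\cosh x\le x^2/2$ give
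$$
\rho^\star\le a+(1-\gamma)\sum_{t\ge0}\gamma^t\Big(1-y_t+\frac{\gamma^ty_t^2}{2a}\Big).
$$
Rounding adds at most $1/k$. Without it, the second term is a Riemann sum for the second integral of Lemma B.2 with $I=1$ and $z=a$. Hence $\rho^\star\le1/\kappa+o(1)$.

Now let $\pi\in\Pi_{SR}$ have mean action $\bar y$. Its one-step costs are independent, with mean $(1-\gamma)(1-\bar y)$ and variance at least $(1-\gamma)\bar y^2/c$. For $\beta\le\Delta_r^{-1/2}$, Lemma B.3 and $\sum_t\gamma^{2t}\ge1/(2(1-\gamma))$ give
$$
\mathcal E_\beta[L^\pi]+\frac c\beta\ge1-\bar y+e^{-\sqrt{\Delta_r}}\,\frac{\beta\bar y^2}{4c}+\frac c\beta\ge1-\bar y+e^{-\sqrt{\Delta_r}/2}\,\bar y\ge e^{-\sqrt{\Delta_r}/2}.
$$
By monotonicity of $\mathcal E_\beta$, larger levels lower this bound by at most $c\sqrt{\Delta_r}$. Thus $\rho^\pi\ge1-o(1)$, uniformly over $\pi\in\Pi_{SR}$. □
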